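# Leading Questions: The Cost of Detecting Non-Cooperation When Only the Questioner Sees the Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Sicilia et al. (2022) argue from an upper bound that an agent who asks questions only to find a goal-object also exposes non-cooperative partners. We prove lower bounds showing how far this holds when the partner sees nothing but the dialogue. The obstacle is that questions give the image away.

Consider any question vocabulary and any memoryless model of cooperative answers. We show that finding the goal among $N$ objects, while missing non-cooperation with probability at most $N/M$, is exactly as hard as finding it among $M$ objects in a purely cooperative game. The equivalence is worst-case over object pools, with images sampled uniformly from the pool. It is attained by padding the image with fictitious objects to form a *lineup*.

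For noiseless answers we also treat fixed image distributions. With one object per image, lineups are exactly optimal. With $N$ independent objects, they nearly match any small miss rate using about $N$ times as many rounds. This factor is necessary up to a logarithm: in a game we construct, $O(\log N)$ rounds achieve a miss rate that no disclosed lineup achieves in $N/4$ rounds.

## 1 Introduction

A dialogue agent can catch a dishonest partner by checking answers against facts the partner does not know. But the agent uses the same facts to choose its questions. If it asks "is it the orange?" only when there is an orange in the picture, then a partner who has never seen the picture can safely say yes. We therefore ask:

> *How many rounds does it take to complete a task and detect non-cooperation, when each question helps the other party to lie?*

We work in the non-cooperative *GuessWhat?!* game of Sicilia et al. (2022), which extends the game of de Vries et al. (2017). A question-player must find a secret object in an image and decide whether the answer-player is cooperating. Their Theorem 4.1 bounds detection error from above in terms of object-identification errors. Their Proposition 4.1 concerns *effective* answer-players, against whom the choice of questions barely affects accuracy. Against such a player, improving object identification does not worsen the bound, up to sampling error. They recommend rewarding object identification alone.

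The following example shows that the proposition cannot be extended from the bound to the error itself.

**Example.** Images have $N\ge2$ objects out of at least $2N-1$ possible ones. There are $N-1$ rounds, half of all answer-players are truthful, and every question names one object.

The non-cooperative player draws $T$ uniformly from $\{1,\dots,N\}$ and says *no* before round $T$. From round $T$ on, it pretends that the object named in that round is the goal. It ignores the true goal, so it is effective.

A policy that names $N-1$ absent objects has accuracy $1/N$. By flagging any *yes*, it has detection error $1/(2N)$. A policy that always finds a truthful player's goal must instead name distinct objects of the image until it hears *yes*. Our player then behaves exactly like a truthful one with a uniform goal, and every detector has error $1/2$.

Our results describe what can be guaranteed in general. They concern *blind* non-cooperative players, who see only the dialogue.

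- Theorem 1 is a lower bound for every vocabulary, image distribution and strategy.
- Theorem 2 shows that it is exact in the worst case over uniformly sampled images. Rewarding object identification alone is then optimal, provided the image is first padded with fictitious objects.
- Theorems 3 and 4 assume noiseless answers and a fixed distribution of $N$ independent objects. Padding is exactly optimal for $N=1$. For larger $N$, if its guarantee must survive disclosure of the padded image, its worst-case overhead in rounds is $N$ up to a logarithmic factor.

## 2 Related Works

Sicilia et al. (2022) is the closest work, and it gives no lower bound on detection error. We know of no earlier lower bound for their game that accounts for the information carried by an arbitrary vocabulary of questions.

**Questioning Liars.** Work on twenty questions with lies usually limits the number of false answers and recovers the goal despite them (e.g., Dagan et al., 2018). Jehiel (2021) limits the liar's memory. We limit neither. Marioriyad et al. (2026) and Candussio et al. (2026) study deception in question games empirically.

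**Questions That Leak.** In private sequential learning, an eavesdropper watches threshold queries, and Bayesian privacy has a multiplicative cost (Tsitsiklis et al., 2018; Xu, 2018). Hiding among dummy searches appears there. Our adversary supplies the answers, which makes it closer to the impersonator of Simmons (1984).

**Lineups.** We take the term from eyewitness research, where a lineup is biased if an uninformed observer can pick out the suspect (Doob and Kirshenbaum, 1973). Hartwig et al. (2005) compare early and late disclosure of evidence experimentally. Theorems 3 and 4 make a mathematical comparison of this kind, reminiscent of public and private coins (Goldwasser and Sipser, 1986).

**Related Learning Theoretic Work.** Our answer-player is a weighted form of the contextual normalized maximum likelihood predictor of Liu et al. (2024), which extends Shtarkov (1987). Lemma 1 adapts their construction, and we do not claim it as new. Bounding identification by a binary test is familiar from channel coding (Polyanskiy et al., 2010). Theorem 4 uses polynomial secret sharing (Shamir, 1979).

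## 3 Dialogue Game

**Initialization.** Fix finite nonempty sets of objects $U$, questions $Q$ and answers $A$. The image is a random nonempty set $I\subseteq U$ with a known distribution. The goal $Y$ is uniform in $I$. Independently, the answer-player's type $Z$ is $\mathtt{NC}$ with probability $p\in(0,1)$ and $\mathtt{CP}$ otherwise.

**Players.** A cooperative player with goal $u$ answers $q$ by $a$ with probability $W(a\mid q,u)$, independently across rounds. The game is *noiseless* if these probabilities are all $0$ or $1$. A *naming question* is a noiseless question "is it $u$?".

A non-cooperative player is *blind* if its answers depend only on the dialogue and its own coins. It is *goal-aware* if they may also depend on $Y$. The main non-cooperative model in the experiments of Sicilia et al. has exactly the access of a goal-aware player. Lower bounds proved with blind players apply to this larger class too.

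**Gameplay.** The question-player sees $I$ and asks $k$ adaptive questions. It then outputs a guess $o\in I$ and a verdict $c\in\{\mathtt{CP},\mathtt{NC}\}$. It *accepts* if $c=\mathtt{CP}$. A *strategy* specifies all these choices and may use private coins.

## 4 A Theoretical Model

We state and discuss the results first. Section 4.4 contains the proofs.

### 4.1 Setup

**Key Terms.** A *tree* is a deterministic $k$-round questioning rule with an object of $U$ at each leaf. For $f:U\to[0,\infty)$, let
$$\Phi_k(f)=\max_{\text{trees }\tau}\ \sum_{u\in U} f(u)\Pr[\tau\text{ outputs }u\mid \text{cooperative goal }u].$$
The best cooperative accuracy for a uniform goal in $S$ is $\mathrm{acc}_k(S)=\Phi_k(\mathbf 1_S)/|S|$. In a noiseless game, $S$ is *$k$-identifiable* if some tree outputs the goal whenever the goal lies in $S$.

**Error.** For a strategy and a non-cooperative player $\sigma$, define
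$$\mathrm{succ}=\Pr[c=\mathtt{CP},\,o=Y\mid\mathtt{CP}],\qquad \mathrm{miss}(\sigma)=\Pr[c=\mathtt{CP}\mid\mathtt{NC}].$$
Write $\mathrm{miss}$ for the maximum of $\mathrm{miss}(\sigma)$ over blind $\sigma$. We also use the detection error $\mathrm{cer}=\Pr[c\ne Z]$ and the cooperative object error $\mathrm{oer}_{\mathtt{CP}}=\Pr[o\neq Y\mid\mathtt{CP}]$.

Against a blind player, $o$ and $Y$ are independent given $I$. Every strategy therefore has accuracy $\mathbf E[1/|I|]$. By Hoeffding's inequality, every blind player is effective in the sense of Sicilia et al., for every parameter $\epsilon>0$.

### 4.2 Bounding Detection Error from Below

**Theorem 1.** *Let $f\ge0$ satisfy $\Phi_k(f)\le1$. There is a blind player $\sigma$ such that, for every image distribution and every $k$-round strategy,*
$$\mathrm{miss}(\sigma)\ \ge\ \mathbf E\big[\,|I|\,f(Y)\,\mathbf 1[c=\mathtt{CP},\,o=Y]\ \big|\ \mathtt{CP}\big].\tag{1}$$
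*In particular, suppose every image has at least $N$ objects and lies in a set $D$. Put $g=\Phi_k(\mathbf 1_D)$. Then one blind player forces, for all strategies,*
$$\mathrm{miss}(\sigma)\ge \frac Ng\,\mathrm{succ},\qquad \mathrm{cer}\ge\min\Big\{1-p,\frac{pN}{g}\Big\}\,(1-\mathrm{oer}_{\mathtt{CP}}).\tag{2}$$

**Remarks.** The player does not need to know the strategy. The bound holds for all hypothesis classes and any amount of training data.

**Interpretation.** In a noiseless game, $g$ is the largest number of objects of $D$ that $k$ questions can tell apart. A successful strategy can have a small miss rate only if $g$ is much larger than the image.

### 4.3 Analyzing Communication Strategies

Let $a_k(M)=\min_{|S|=M}\mathrm{acc}_k(S)$ be the worst-case accuracy in the cooperative game with $M$ objects. Images *come from the pool $D$* if $I$ is a uniform $N$-element subset of $D$.

**Theorem 2.** *For every vocabulary, every $W$, every $k$, and all $1\le N\le M\le|U|$,*
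$$\min_{D\subseteq U,\ |D|\ge M}\ \max\Big\{\mathrm{succ}\ :\ \mathrm{miss}\le \frac NM\Big\}\ =\ a_k(M),$$
*where the maximum is over $k$-round strategies for images from the pool $D$.*

**Interpretation.** An optimal strategy for the worst case adds $M-N$ random objects to the image and forgets which objects are real. It searches the enlarged set, and accepts if the object it finds is real. Its questions are chosen for object identification alone. In this sense the advice of Sicilia et al. becomes exactly right after padding.

Padding can be cheap. If all yes/no questions are available, $\lceil\log_2M\rceil$ rounds suffice. In general its cost is multiplicative.

**Corollary 1.** *Suppose the game is noiseless, $N\ge2$, and every $N$-set is $k$-identifiable. For each positive integer $L$ and each pool of at least $LN$ objects, $L(k+1)-1$ rounds achieve $\mathrm{succ}=1$ and $\mathrm{miss}\le1/L$. When the vocabulary consists of the naming questions and $k=N-1$, fewer rounds fail on every such pool.*

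Next we ask whether padding is also optimal for a fixed image distribution. For the rest of this subsection the game is noiseless.

**Definition.** A *$k$-round lineup* is a random $k$-identifiable set $S\supseteq I$, drawn by any rule that depends on $I$. Its *bias* is
$$\mathbf E\Big[\max_{u}\Pr[u\in I\mid S]\Big].$$
Let $\lambda_k$ be the least bias of a $k$-round lineup. Let $\delta_k$ be the least miss rate of a $k$-round strategy with $\mathrm{succ}=1$. A minimum over an empty set is $\infty$.

To use a lineup, run a tree that identifies $S$ and depends only on $S$, and accept if its output lies in $I$. The bias is the largest miss rate against an otherwise blind player who is shown $S$.

Bias is also the guarantee that an object-only reward on $S$ can provide. Given naming questions and one spare round, a policy can open by naming the object most likely to be real and still earn full reward. A blind player who adopts that object is accepted with probability equal to the bias.

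For $w:U\to[0,\infty)$, define the fractional covering number
$$\chi_k(w)=\min\Big\{\sum_S m_S\ :\ m\ge0,\ \ \sum_{S\ni u}m_S\ge w(u)\text{ for all }u\Big\},$$
where $S$ ranges over $k$-identifiable sets.

**Theorem 3.** *Let the game be noiseless and put $\iota(u)=\Pr[u\in I]$.*

1. *For every image distribution, $\chi_k(\iota)\le\delta_k\le\lambda_k$.*
2. *If every image has one object, then $\chi_k(\iota)=\delta_k=\lambda_k$.*
3. *If $I$ is the set of values of $N$ i.i.d. draws and $\delta_k<1$, then $\lambda_{N(k+1)-1}\le\delta_k/(1-\delta_k)$.*

**Interpretation.** With one object, the task is pure verification. Part 2 says that releasing information gradually gains nothing over announcing a well-chosen lineup at the start. With many objects this fails, even when they are independent.

**Theorem 4.** *Let $N=2^n\ge8$ and let $r\ge n+1$ be an integer. There is a noiseless yes/no game, containing all naming questions, in which $I$ is the set of values of $N$ independent uniform draws and*
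$$\delta_{n+r}\le2^{1-r},\qquad \lambda_{N/4}\ge N^{-13}.$$
*Against any goal-aware player, the strategy giving the first bound accepts with a wrong guess with probability at most $2^{1-r}$.*

**Remarks.** Take $r=14n$. Then $15\log_2N$ rounds give miss rate at most $2N^{-14}$. No lineup comes within a factor two of this in $N/4$ rounds. Hence the factor $N$ in Theorem 3 cannot be replaced by $o(N/\log N)$. The construction uses a very large, artificial set of objects.

**Interpretation.** In this game, testing an object reveals one share of a secret. The fast strategy tests only the object that the answer-player claims, so it reveals one share. A lineup must be ready to test every real object, and together the shares give the image away.

### 4.4 Proofs

For a transcript $h=(q_1,a_1,\dots,q_k,a_k)$, write $W_u(h)=\prod_tW(a_t\mid q_t,u)$. For a blind player, write $\sigma(h)$ for the corresponding product of its conditional answer probabilities.

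#### Theorem 1

**Lemma 1.** *For every $f\ge0$ there is a blind $\sigma$ with $\Phi_k(f)\,\sigma(h)\ge f(u)W_u(h)$ for all $u$ and all $k$-round transcripts $h$.*

*Proof.* On complete transcripts, set $V(h)=\max_uf(u)W_u(h)$. On shorter ones, set $V(h)=\max_q\sum_aV(h,q,a)$. This recursion optimizes the leaf labels and then the questions of a tree, so $V(\varnothing)=\Phi_k(f)$.

Let $\sigma(a\mid h,q)$ be proportional to $V(h,q,a)$, and arbitrary if all these values vanish. In either case $V(h)\,\sigma(a\mid h,q)\ge V(h,q,a)$. Applying this in each round gives $V(\varnothing)\,\sigma(h)\ge V(h)$. ∎

*Proof of Theorem 1.* Take $\sigma$ from Lemma 1. Fix $I$ and the question-player's coins. Let $H$ be the set of transcripts that follow the resulting deterministic policy and are accepted. Let $o(h)$ be the guess on $h$. Then $\sigma$ is accepted with probability
$$\sum_{h\in H}\sigma(h)\ \ge\ \sum_{h\in H}f(o(h))\,W_{o(h)}(h)\ =\ \sum_{u\in I}f(u)\Pr[c=\mathtt{CP},\,o=u\mid Y=u,\mathtt{CP}].$$
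Since $Y$ is uniform in $I$, averaging gives (1).

The first bound in (2) follows by taking $f=\mathbf 1_D/g$. For the second, put $\eta=\Pr[c=\mathtt{NC}\mid\mathtt{CP}]$. Then use $\mathrm{cer}=(1-p)\eta+p\,\mathrm{miss}(\sigma)$ and $\eta+\mathrm{succ}\ge1-\mathrm{oer}_{\mathtt{CP}}$. ∎

#### Theorem 2

*Proof.* Choose $D$ of size $M$ with $\mathrm{acc}_k(D)=a_k(M)$. By (2), $\mathrm{miss}\ge N\,\mathrm{succ}/(Ma_k(M))$. So $\mathrm{miss}\le N/M$ forces $\mathrm{succ}\le a_k(M)$.

Conversely, let $|D|\ge M$. Form $S$ by adding a uniform $(M-N)$-subset of $D\setminus I$ to $I$. Given $S$, the image is a uniform $N$-subset of $S$, and $Y$ is uniform in $S$. Run an optimal tree for $S$, chosen as a function of $S$ alone. If its output lies in $I$, accept and guess that output. Otherwise reject.

This gives $\mathrm{succ}=\mathbf E[\mathrm{acc}_k(S)]\ge a_k(M)$. Against a blind player, the output is independent of $I$ given $S$. It therefore lies in $I$ with probability at most $N/M$. ∎

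#### Corollary 1

**Lemma 2.** *In a noiseless game, let $S_1,\dots,S_L$ be nonempty and $k$-identifiable. Suppose any two objects in their union differ on some question. Then the union is $(L(k+1)-1)$-identifiable.*

*Proof.* Run the $L$ trees, taking the $i$th to have outputs in $S_i$. This gives at most $L$ candidates, one of which is the goal. A question separating two candidates eliminates at least one candidate and never the goal. So $L-1$ further questions suffice. ∎

*Proof of Corollary 1.* Every pair of objects lies in an identifiable $N$-set, so some question separates it. By Lemma 2, every $LN$-set is $(L(k+1)-1)$-identifiable. Apply Theorem 2 with $M=LN$.

With $k'$ naming questions, all objects not named on a tree's all-*no* path reach the same leaf. Thus $g\le k'+1$. If $k'\le LN-2$ and $\mathrm{succ}=1$, then (2) gives $\mathrm{miss}>1/L$. ∎

#### Theorem 3

*Proof of part 1.* In a noiseless game, $\Phi_k(f)$ is the maximum of $\sum_{u\in S}f(u)$ over $k$-identifiable $S$. Linear programming duality gives
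$$\chi_k(w)=\max\Big\{\sum_uf(u)w(u):f\ge0,\ \Phi_k(f)\le1\Big\}.$$
When $\mathrm{succ}=1$, the right side of (1) is $\sum_uf(u)\iota(u)$. Hence $\delta_k\ge\chi_k(\iota)$.

A lineup strategy has $\mathrm{succ}=1$. Against a blind player, its tree's output is independent of $I$ given $S$. So its miss rate is at most its bias.

*Proof of part 2.* Take an optimal cover $m$. If $u$ is over-covered, move weight from sets $S\ni u$ to the identifiable sets $S\setminus\{u\}$. We may thus assume $\sum_{S\ni u}m_S=\iota(u)$ for all $u$. By optimality, the empty set has no weight.

Given $I=\{u\}$, draw $S\ni u$ with probability $m_S/\iota(u)$. Each pair $(u,S)$ with $u\in S$ has probability $m_S$. So the real object is uniform in $S$ given $S$, and the bias is
$$\mathbf E[1/|S|]=\sum_Sm_S=\chi_k(\iota).\tag{3}$$

*Proof of part 3.* The case $N=1$ follows from part 2, so let $N\ge2$. Let $\nu$ be the law of one draw. A blind player who always pretends that $u$ is the goal shows that $\iota(u)\le\delta_k$. Also,
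$$1-\iota(u)=(1-\nu(u))^N\le\frac1{1+N\nu(u)}.$$
Therefore $N\nu(u)\le\iota(u)/(1-\iota(u))\le\iota(u)/(1-\delta_k)$. Since $\chi_k$ is monotone and homogeneous, part 1 gives $N\chi_k(\nu)\le\delta_k/(1-\delta_k)$.

Given $I$, sample the sequence of draws from its conditional law. For each draw, independently sample a lineup $S_i$ as in part 2, applied to $\nu$. Put $S=\bigcup_iS_i$. For every $u$,
$$\Pr[u\in I\mid S_1,\dots,S_N]\le\sum_i1/|S_i|.$$
Take conditional expectations given $S$ and use (3). This shows that the bias of $S$ is at most $N\chi_k(\nu)$.

Finally, $S$ lies in the support of $\nu$. Every pair in that support occurs as an image, and $\mathrm{succ}=1$ is attainable, so some question separates the pair. Lemma 2 shows that $S$ is $(N(k+1)-1)$-identifiable. ∎

#### Theorem 4

We first build the objects and the questions.

Let $F$ be the field of size $2^r\ge2N$, and fix $2N$ distinct points $\alpha_i,\beta_i\in F$ for $0\le i<N$. Identify indices $i$ with $n$-bit strings and field elements with $r$-bit strings. The set of *positions* is $P=\{0,\dots,N-1\}\times F\times F$.

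A *cubic* is a polynomial $\varphi$ over $F$ of degree at most three. Its *codeword* is
$$C_\varphi=\{(i,\varphi(\alpha_i),\varphi(\beta_i)):0\le i<N\},$$
ordered by $i$. Two distinct positions lie in at most one codeword, because four evaluations determine a cubic.

Call a set of three positions *bad* if no codeword contains it. Let $B$ be the set of bad triples and put $d=|B|$. Any three positions with the same index are bad, so
$$d\ge\binom{|F|^2}{3}>\binom{2N+3}{3}.\tag{4}$$

Let $G=\mathbb F_2^s$ for a large $s$, and let $U=G^B$. Thus an object has one coordinate for each bad triple. A *frame* is a map $x:P\to U$ such that
$$\sum_{\omega\in e}x(\omega)_e=0\quad\text{for every }e\in B.$$
A frame *contains* the objects in its range. An image is *generic* if it has $N$ objects and no three of them sum to zero in any coordinate.

**Lemma 3.** *For large $s$, the image is generic with probability at least $1/2$, and there is a family $\mathcal X$ of injective frames such that:*

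- *(a) for each cubic $\varphi$ and each $N$-tuple $v$ of distinct objects, the number $K(\varphi,v)$ of $x\in\mathcal X$ with $x(C_\varphi)=v$ lies in $[\frac23|U|,\frac43|U|]$;*
- *(b) any two frames of $\mathcal X$ have at most $2N+2$ objects in common.*

*Proof.* Keep $N$ and $r$ fixed and let $s\to\infty$. The image fails to be generic with probability at most $N^2/|U|+N^3d/|G|=o(1)$.

Consider a uniformly random frame. Its coordinates $e\in B$ are independent, and coordinate $e$ obeys one linear constraint, involving exactly the positions in $e$. Its restriction to $t$ positions is therefore uniform on a set of size $|G|^{td-\ell}$, where $\ell\le\binom t3$ counts the bad triples among those positions. In particular, $x(C_\varphi)$ is uniform on $U^N$.

Sample $|U|^{N+1}$ frames independently, and let $\mathcal X$ consist of the injective ones.

For (a), condition a random frame on $x(C_\varphi)=v$. Any collision must involve a position $\omega\notin C_\varphi$. Choose a bad triple $e$ that avoids $\omega$. The entry $x(\omega)_e$ is uniform and independent of all other entries. So the conditional probability of any collision is at most $|P|^2/|G|=o(1)$.

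It follows that $K(\varphi,v)$ is binomial with mean $(1-o(1))|U|$. By Chernoff's bound, it leaves the stated interval with probability $e^{-\Omega(|U|)}$. There are at most $|F|^4|U|^N$ pairs $(\varphi,v)$, so (a) holds with probability $1-o(1)$.

For (b), put $t=2N+3$. Two independent frames share $t$ objects with probability at most $|P|^{2t}|G|^{-td+\binom t3}$. There are at most $|G|^{(2N+2)d}$ pairs of samples. So (b) fails with probability at most $|P|^{2t}|G|^{-d+\binom t3}$, which is $o(1)$ by (4). Since $|P|>2N+2$, the retained samples are then also distinct. ∎

The vocabulary consists of all naming questions and the following questions for each $x\in\mathcal X$.

- *Index questions*, one for each $j\le n$: is the goal $x(i,a,b)$ for some position in which bit $j$ of $i$ is $1$?
- *Test questions*, one for each $i$, $a$ and $j\le r$: is the goal $x(i,a,b)$ for some $b$ whose bit $j$ is $1$?

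A question of frame $x$ is answered *yes* only for objects contained in $x$.

***Claim (upper bound).*** *An $(n+r)$-round strategy has $\mathrm{succ}=1$ and meets both guarantees of $2^{1-r}$.*

*Proof.* Add uniformly random new objects to $I$ until there are $N$, and order them uniformly at random to obtain a tuple $v$. Let $i^*$ be the index of $Y$ in $v$. By symmetry under permutations of $U$, the tuple $v$ is uniform among tuples of distinct objects and is independent of $i^*$.

The strategy is as follows.

1. Choose a uniform cubic $\varphi$, and then a uniform $x\in\mathcal X$ with $x(C_\varphi)=v$.
2. Ask the $n$ index questions of $x$. The answers spell an index $i$.
3. Ask the $r$ test questions of $x$ for $(i,\varphi(\alpha_i))$.
4. If these answers spell $\varphi(\beta_i)$ and $v_i\in I$, accept and guess $v_i$. Otherwise reject.

Since $x$ is injective, a cooperative player is always accepted with the right guess.

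For every cubic $\varphi$ and every $x\in\mathcal X$, the probability of the pair $(\varphi,x)$ is proportional to $1/K(\varphi,x(C_\varphi))$. The pair is independent of $i^*$. By Lemma 3(a), given $x$ and $i^*$, each cubic has probability at most $2/|F|^4$. It therefore suffices to prove a bound of $2^{-r}$ when $\varphi$ is uniform and $x$, $i^*$ and the answer-player's coins are fixed.

For a blind player, $i$ is now fixed, and the test answers depend only on $\varphi(\alpha_i)$. They equal $\varphi(\beta_i)$ with probability $2^{-r}$.

For a goal-aware player, condition also on $\varphi(\alpha_{i^*})$ and $\varphi(\beta_{i^*})$. These fix $Y$ and hence $i$. Acceptance with a wrong guess requires $i\ne i^*$. In that case $\varphi(\alpha_i)$ and $\varphi(\beta_i)$ are still independent and uniform, so the same bound holds. ∎

***Claim (lower bound).*** *Every lineup with $k=N/4$ rounds has bias at least $N^{-13}$.*

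*Proof.* For each $k$-identifiable set $S$, we construct a small set $R(S)$ that contains many objects of every generic image inside $S$. Fix a tree identifying $S$. Distinct objects of $S$ reach distinct leaves. Call a frame *active* if one of its questions occurs on the all-*no* path. At most $k$ frames are active.

*Step 1: few values of $a$ occur in $S$.* Fix a frame $x\in\mathcal X$ and an index $i$. Follow the path that answers the index questions of $x$ according to $i$ and answers every other question *no*. At most one object of $S$ follows this path to its end.

Every other object $x(i,a,b)\in S$ leaves the path by answering *yes* to one of three kinds of question:

- a test question of $x$, which admits one value of $a$;
- a naming question, which admits one object;
- a question of another frame, which admits at most $2N+2$ objects of $x$ by Lemma 3(b).

Hence the objects $x(i,a,b)\in S$ have at most $1+k(2N+2)\le N^2$ different values of $a$.

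*Step 2: few codewords meet $S$ often.* Call a cubic $\varphi$ *rich for $x$* if at least four objects of $x(C_\varphi)$ lie in $S$. A rich cubic is determined by four indices and its values $\varphi(\alpha_i)$ at those indices. By Step 1, there are at most $\binom N4N^8\le N^{12}/24$ rich cubics for $x$.

Let $R(S)$ be the union of the sets $x(C_\varphi)$ over active $x$ and cubics $\varphi$ rich for $x$. Then
$$|R(S)|\le\frac N4\cdot\frac{N^{12}}{24}\cdot N=\frac{N^{14}}{96}.$$

*Step 3: generic images meet $R(S)$.* Let $I\subseteq S$ be generic. Suppose an active frame contains at least four objects of $I$. No three of their positions form a bad triple $e$, since those objects would sum to zero in coordinate $e$. So every three of these positions lie in a codeword. Two positions lie in at most one codeword, so all of them lie in the same one. Its cubic is rich, and all these objects belong to $R(S)$.

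Thus each question on the all-*no* path is answered *yes* by at most three objects of $I\setminus R(S)$. At most one object of $I$ answers *no* to all these questions. Since $N\ge8$,
$$|I\cap R(S)|\ge N-3k-1\ge N/8.$$

Now let $S$ be the random lineup. The image is generic with probability at least $1/2$, so
$$\frac N{16}\ \le\ \mathbf E\,|I\cap R(S)|\ =\ \mathbf E\sum_{u\in R(S)}\Pr[u\in I\mid S]\ \le\ \frac{N^{14}}{96}\cdot\text{bias}.$$
The bias is therefore at least $6N^{-13}$. This proves the claim and Theorem 4. ∎

## 5 Conclusion

An effective answer-player need not reveal itself to a question-player who seeks only the goal, even if it has never seen the image. Against blind players, and in the worst case over pools, miss rate $N/M$ costs exactly as much as identification among $M$ objects. Training on padded images attains this limit. For a fixed distribution with many objects, a strategy that withholds evidence can be exponentially faster than any disclosed lineup.

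Our positive results need the image to be private. A player who sees it can adopt a uniformly random object in it as a false goal and is then undetectable. We leave open an exact formula for $\delta_k$ for general images with several objects, and an analogue of Theorem 3 for noisy answers.

## 6 Ethical Considerations

This work uses no data or human participants. Its guarantees depend on an accurate model of cooperative answers, so a sincere user who departs from that model may be flagged. The results should not be read as advice on questioning people.
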